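# Learning subspace-expansion energies from limited measurements: optimal exchange rates between inputs and shots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Huang, Gil-Fuster and Rebentrost showed that training inputs can replace measurement shots when a quantum model is learned from unbiased labels. They asked what happens when post-processing, such as error mitigation, biases the labels. We answer this question for quantum subspace expansion in an orthonormal basis of fixed size $m\ge2$. The target is one eigenvalue of a measured real symmetric matrix and lies in their hypothesis class. The matrix is otherwise arbitrary and need not have spectral gaps. For $N_1$ inputs and $N_s\ge8$ shots per entry, we bound the minimax risk from both sides by a shot-noise term plus a term that is $1/N_1$ up to logarithms. For the two lowest and two highest levels, the shot-noise term has order $(N_1N_s^D)^{-1/(D+1)}$. Here $D=m$ for the ground level, and $D=2m-1$ for the first excited level when $m\ge4$. For all remaining levels, a risk of $\mathrm e^{-\Theta(N_s)}$ persists with unlimited inputs. Under a total budget $N_{\rm tot}$, the best number of shots is $N_{\rm tot}^{1/2+o(1)}$ rather than a constant. The bounds are information-theoretic, and the matching learner is not claimed to be efficient.

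## I. Introduction

A classical model of a quantum device is trained on measurement records, and their cost has two parts: the number $N_1$ of inputs and the number $N_s$ of shots at each input. Gan et al. [1] studied both within the probabilistic concept framework. Their risk bound tends to zero with $N_1$ even at $N_s=1$, and its shot-noise term depends only on the product $N_1N_s$. Under a fixed budget, their bound is minimized by a constant number of shots.

These conclusions require unbiased labels, and Ref. [1] closes by asking about the biased labels that error mitigation produces. Quantum subspace expansion [2] is a standard example. It measures a small matrix and reports the eigenvalues as mitigated ground and excited energies. Its sensitivity to noise has been analysed for a single matrix [3]. On the learning side, recent work derives budget rules from upper bounds with a finite-shot bias term [4], and studies the bias caused by noisy features in quantum linear regression [5]. These results do not determine how much of the eigenvalue bias a learner can remove by pooling inputs.

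In statistical terms, the rest of the matrix is an incidental parameter [6] that changes with every input, and the target is a nondifferentiable functional [7]. The closest theory is multi-observation elicitation. Casalaina-Martin et al. [8] showed that a property cannot be elicited from $k$ observations if mixtures over two of its level sets give the same law. They also related the number of observations to the degree of the level sets. Frongillo et al. [9] proved risk bounds when an eliciting loss is given. To our knowledge, no minimax rates were known for eigenvalue targets. We therefore ask: *when the labels are eigenvalues of a measured matrix, can inputs still replace shots, and at what rate?*

In this work, we show that the answer depends on the energy level. For the two lowest and two highest levels, eight shots per entry suffice to drive the risk to zero. The product $N_1N_s$, however, is replaced by $N_1N_s^D$, and we determine the integer $D$ exactly. For the remaining levels, no fixed number of shots suffices, and inputs reduce the risk more slowly than any power.

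The exponent $D$ comes from a problem about polynomials that separate two level sets of an order statistic, which we solve. We convert its solution into lower bounds by moment matching [10], and into upper bounds by pairwise comparisons in the style of Ref. [11]. For the interior levels we adapt ideas from the study of threshold degree: the construction of Beigel, Reingold and Spielman [12], which rests on Newman's rational approximation, and the obstruction for intersections of two majorities [13].

## II. Preliminaries

We first recall the learning framework of Ref. [1] and then describe the quantum models considered here.

### A. Concept learning from unbiased labels

Let $\phi$ be a feature map into a finite-dimensional Euclidean space with $\|\phi(x)\|_2\le1$. Let $u:\mathbb R\to[-1,1]$ be a non-decreasing $L$-Lipschitz link function. The hypothesis class is

$$\mathcal H=\{x\mapsto u(\langle w,\phi(x)\rangle):\ \|w\|_2\le B\}.$$

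For a target $f$, the explicit risk of a predictor $h$ is $R(h)=\mathbb E_x(h(x)-f(x))^2$. We assume $LB\ge1$ throughout.

Suppose $f\in\mathcal H$ and each label averages $N_s$ independent unbiased outcomes in $[-1,1]$. At constant confidence, Corollary 1 of Ref. [1] gives

$$R(h)=O\!\left(\frac{LB}{\sqrt{N_1}}+\frac{LB}{\sqrt{N_1N_s}}\right).\tag{1}$$

### B. The family of subspace-expansion models

Given a state $\rho(x)$, a Hamiltonian $O$ and expansion operators $E_1,\dots,E_m$, subspace expansion measures

$$M_{ab}(x)=\operatorname{tr}\big(\rho(x)E_a^\dagger OE_b\big).$$

We take the expansion to be orthonormal, meaning $\operatorname{tr}(\rho(x)E_a^\dagger E_b)=\delta_{ab}$. We take $M(x)$ to be real symmetric with operator norm at most one. Its eigenvalues $\lambda_1\le\dots\le\lambda_m$ are the reported energies, and the target is $f(x)=\lambda_j(M(x))$ for a fixed level $j$.

As in Eq. (1), we assume that $f\in\mathcal H$. We assume nothing else about how $M(x)$ depends on $x$, since it carries the unmitigated noise of the device.

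Every diagonal matrix with entries in $[-1,1]$ occurs in this way. Take $O=\sum_a|a\rangle\langle a|\otimes Z_a$ and the state $|1\rangle\otimes\bigotimes_aR_Y(\vartheta_a(x))|0\rangle$, and let $E_a$ shift $|1\rangle$ to $|a\rangle$. Then $M(x)=\operatorname{diag}(\cos\vartheta_a(x))$. Our lower bounds use only such models.

### C. Data extraction and minimax risk

The learner receives $N_1$ i.i.d. inputs. For each input and each pair $a\le b$, it receives $N_s$ independent $\pm1$ outcomes with mean $M_{ab}(x)$. We write $Y$ for the whole record at one input.

The usual label is the eigenvalue $\hat\lambda_j$ of the empirical matrix, and it is biased. At $M=0$, for example, $\hat\lambda_1$ has a negative mean of order $N_s^{-1/2}$. We allow the learner to process the full records in any way, and define

$$R^*=\sup_{\phi,u}\ \inf_{\hat h}\ \sup_{\mathcal D,\,M(\cdot)}\ \mathbb E\,R(\hat h).$$

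The inner supremum runs over input distributions $\mathcal D$ and models with $\lambda_j(M(\cdot))\in\mathcal H$. The outer one also runs over the input space and the feature dimension, so that $R^*$ is dimension-free, like Eq. (1).

The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change between lines.

## III. Learning subspace-expansion energies

We call level $j$ *interior* if $3\le j\le m-2$, and *outer* otherwise. Table I assigns an exponent to each outer level.

| Level | Exponent $D$ |
|---|---|
| $j\in\{1,m\}$ | $m$ |
| $j=2$, $m=3$ | $3$ |
| $j\in\{2,m-1\}$, $m\ge4$ | $2m-1$ |

*Table I. Exchange exponents of the outer levels.*

**Theorem 1 (Minimax risk of every level).** *Let $m\ge2$, $N_s\ge8$ and $N_1\ge L^2B^2\ge1$. Put $\nu=L^2B^2/N_1$ and $\kappa=N_s\nu$.*

*(a) For an outer level,*

$$c\left[\left(\frac{L^2B^2}{N_1N_s^{D}}\right)^{\frac1{D+1}}+\nu\right]\le R^*\le C\left[\left(\frac{L^2B^2}{N_1N_s^{D}}\right)^{\frac1{D+1}}+\nu\ln^2(2N_1)\right].$$

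*(b) For an interior level, with $\zeta=\min\{N_s,\sqrt{\ln\max(1,1/\kappa)}\}$,*

$$c\left[\frac{\mathrm e^{-C\zeta}}{N_s}+\nu\right]\le R^*\le C\left[\frac{\mathrm e^{-c\zeta}}{N_s}+\nu\ln^2(2N_1)\right].$$

*The lower bounds hold for all $N_s\ge1$, even with diagonal matrices, a clipping link and a known uniform input distribution.*

The lower bounds are proved in App. B and the upper bounds in App. C. The term $\nu$ is the cost of seeing finitely many inputs. The other term is the cost of shot noise, and in part (a) it equals $\kappa^{1/(D+1)}/N_s$. Setting $D=1$ in this expression gives the last term of Eq. (1).

### A. Algorithm for learning from biased labels

Our learner compares pairs of hypotheses through an antisymmetric score $\psi(Y;t,t')$, constructed in Lemma C.3. Whenever $t$ is the true energy, the score has nonnegative mean, whatever the rest of the matrix is. The biased labels serve only to limit large errors.

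**Algorithm 1.**

1. Choose $\tilde h\in\mathcal H$ to maximize $\min_{h\in\mathcal H}\sum_i\psi(Y_i;\tilde h(x_i),h(x_i))$.
2. Make one pass of Alphatron-type updates [14] on the labels $\hat\lambda_j$, soft-thresholding the residuals at $C\sqrt{\ln(2N_1)/N_s}$. Let $h_0$ be the average of the resulting predictors.
3. Output $\tilde h(x)$, clipped to lie within twice that threshold of $h_0(x)$.

### B. Effects of $N_1$ and $N_s$

Letting $N_1$ grow in Theorem 1 shows which levels retain the main conclusion of Ref. [1].

**Corollary 1 (When inputs replace shots).** *Fix $m\ge2$, $L$, $B$ and $N_s\ge8$. For an outer level and all sufficiently small $\varepsilon$, the number of inputs needed for $R^*\le\varepsilon$ is*

$$N_1=\Theta\!\left(\frac{L^2B^2}{N_s^{D}\,\varepsilon^{D+1}}\right),$$

*with constants depending only on $m$. For an interior level,*

$$\mathrm e^{-CN_s}\le\lim_{N_1\to\infty}R^*\le C\mathrm e^{-cN_s}.$$

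Consider a five-dimensional expansion with a fixed number of shots. The minimax risk decays as $N_1^{-1/6}$ for the ground energy and as $N_1^{-1/10}$ for the first excited energy. For the second excited energy it does not tend to zero.

### C. Trade-offs under a fixed budget

Following Ref. [1], let a change of input cost $\gamma\ge0$ shots, so that $N_1(N_s+\gamma)\le N_{\rm tot}$.

**Corollary 2 (Optimal allocation).** *Fix $m\ge2$, $j$, $L$, $B$ and $\gamma$, and let $N_{\rm tot}\to\infty$. The least minimax risk over all allocations is $N_{\rm tot}^{-1/2+o(1)}$. Every allocation that attains this rate has $N_s=N_{\rm tot}^{1/2+o(1)}$.*

*Proof.* Allocations with $N_1<L^2B^2$ have constant risk by App. B. For the others, put $v=LBN_s/\sqrt{N_{\rm tot}}$, so that $\kappa\ge v^2$. In both parts of Theorem 1 the shot-noise term of the lower bound is at least $c\min(1,\kappa)^{1/3}/N_s$. Hence

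$$R^*\ge c\,\frac{LB}{\sqrt{N_{\rm tot}}}\max\{v,v^{-1/3}\}.$$

Conversely, taking $N_s=\lceil\sqrt{N_{\rm tot}}\rceil$ and the largest allowed $N_1$ gives $R^*=O(N_{\rm tot}^{-1/2}\ln^2N_{\rm tot})$. ∎

The budget rate of Eq. (1) therefore survives the bias up to logarithms, but a constant number of shots cannot attain it.

## IV. Origin of the exponents

Let $\mathcal Z_t\subset\mathbb R^m$ be the set of vectors whose $j$th smallest coordinate is $t$. When the rest of the spectrum varies between inputs, a learner sees only mixtures over such a set. Two nearby energies are hard to distinguish if mixtures over their level sets share their low-order moments.

For example, let $m=2$ and $j=1$. The point $(1,1)\in\mathcal Z_1$ is the average of $(0,0)$, $(3,0)$ and $(0,3)$, which lie in $\mathcal Z_0$. First moments therefore cannot reveal the ground energy. By convex duality, the number of moments that can be matched is governed by the next lemma, proved in App. A.

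**Lemma 1 (Degree of a separator).** *Let $j$ be an outer level. Every nonzero real polynomial that is at most $0$ on $\mathcal Z_0$ and at least $0$ on $\mathcal Z_1$ has total degree at least $D$.*

The bound is attained. Write $e_r$ for the elementary symmetric polynomials, and $y-t$ for the vector with coordinates $y_a-t$. For $j=1$ one can take $e_m$, and for $(m,j)=(3,2)$ one can take $e_2-2e_3$. For $j=2$ and $m\ge4$, the polynomial

$$m^2\big[e_m(y)^2-e_m(y-1)^2\big]+e_{m-1}(y)$$

works. Its terms of degree $2m$ cancel, which leaves degree $2m-1$. All three polynomials are symmetric, so they are polynomials in the matrix entries and have unbiased estimators.

At an interior level, two eigenvalues can move freely on either side of the target. The two level sets then contain a quadrant and the three other quadrants, respectively. We show in App. B that this allows any number of moments to be matched.

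## V. Discussion

For subspace expansion, Theorem 1 shows how far the results of Ref. [1] extend to biased labels. Learning from a constant number of shots extends to the outer levels and to no others. The rate $N_1^{-1/2}$ at a constant number of shots extends to no level.

These are worst-case statements at fixed $m$. The hard models for the shot-noise term have nearly degenerate spectra, and their angles $\vartheta_a(x)$ come from a large random table. A spectral gap or a short description of the noise may allow better rates. The lower bounds remain valid when the overlap matrix must also be measured, since the orthonormal case is a special case. The upper bounds need orthonormality and a target that lies exactly in $\mathcal H$.

Step 1 of Algorithm 1 is a nonconvex problem, and we do not know whether the same rates can be reached in polynomial time. The effect of an approximation error in the target, and the necessity of the factor $\ln^2(2N_1)$, also remain open.

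## Appendix A: Proof of Lemma 1

Call a nonzero polynomial an *$i$-separator* if it is at most $0$ where the $i$th smallest coordinate is $0$, and at least $0$ where that coordinate is $1$. Note that $\mathcal Z_t$ contains a relatively open part of each hyperplane $y_a=t$.

Let $P$ be a $j$-separator. For $y\in\mathcal Z_0$ and $s>0$ we have $P(sy)\le0\le P(sy+1)$. Letting $s\to\infty$ shows that the top homogeneous part of $P$ vanishes on $\mathcal Z_0$. It is therefore divisible by $y_1\cdots y_m$, so $\deg P\ge m$. This proves the first two rows of Table I.

For the last row, the map $P(y)\mapsto-P(1-y)$ lets us assume $j=2$. Suppose that $m\ge4$ and $\deg P\le2m-2$. Then $P$ does not vanish on all of $\mathcal Z_0\cup\mathcal Z_1$, since otherwise it would be divisible by $\prod_ay_a(y_a-1)$. Its average over permutations of the variables is thus a nonzero separator, and we may assume that $P$ is symmetric.

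Put $P_m=P$. Let $k_r$ be the degree of $P_r$ in $y_r$, and let $P_{r-1}(y_1,\dots,y_{r-1})$ be the coefficient of $y_r^{k_r}$. Each $P_r$ is symmetric and nonzero. Sending the last variable to $+\infty$ preserves the ranks of the others, while sending it to $-\infty$ raises them by one. Applying this repeatedly gives two facts.

- (i) $P_r$ is a 2-separator for every $r\ge2$.
- (ii) $(-1)^{k_i}P_r$ is a 1-separator whenever $1\le r<i\le m$.

By (ii), $P_1$ is not constant. Symmetry then gives $k_m\ge\dots\ge k_1\ge1$. Since $\sum_rk_r\le\deg P\le2m-2$, we must have $k_1=k_2=1$.

If some $k_i$ were even, then (ii) would make both $P_1$ and $-P_1$ 1-separators. Then $P_1(0)=P_1(1)=0$, contradicting $k_1=1$. So every $k_i$ is odd. If $k_3\ge3$, then $\sum_rk_r\ge3m-4>2m-2$. Hence $k_3=1$, and $P_3$ is multi-affine.

Let $p_i$ be the value of $P_3$ at a point of $\{0,1\}^3$ with $i$ ones. Fact (i) gives $p_0,p_1\le0\le p_2,p_3$. Fact (ii) with $i=4$ gives $p_0,p_1\ge0\ge p_3$. Thus $p_0=p_1=p_3=0$.

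Finally, $(1,1,2)$ has second smallest coordinate $1$, so

$$0\le P_3(1,1,2)=2p_3-p_2=-p_2.$$

Hence $p_2=0$ as well. Then $P_3=0$, a contradiction. ∎

## Appendix B: Proof of the lower bounds in Theorem 1

### 1. Reduction to two mixtures

Let $\pi_0,\pi_1$ be finitely supported distributions on $[-1,1]^m$. Let $\mathsf P_s$ be the law of one record when $M=\operatorname{diag}(y)$ and $y\sim\pi_s$. Write $H^2=1-\sum_Y\sqrt{\mathsf P_0(Y)\mathsf P_1(Y)}$.

**Lemma B.1.** *Suppose that $\pi_s$ is supported on $\mathcal Z_{t_s}$, where $|t_0|,|t_1|\le\theta:=|t_1-t_0|\in(0,1]$. If $16\theta^2H^2\le\nu$, then $R^*\ge\theta^2/8$.*

*Proof.* We use Assouad's argument. Let $q=\lfloor L^2B^2/\theta^2\rfloor\ge L^2B^2/(2\theta^2)$. Take $x=(b,z)$ uniform on $\{1,\dots,q\}\times\{1,\dots,U\}$. Let $\phi(b,z)$ be the $b$th unit vector, and let $u(s)$ be $Ls$ clipped to $[-1,1]$. For each $\sigma\in\{0,1\}^q$, the function $f_\sigma(b,z)=t_{\sigma_b}$ lies in $\mathcal H$.

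Draw $\sigma$ uniformly, and draw the diagonal of $M(b,z)$ from $\pi_{\sigma_b}$, independently for each input. A training input is repeated with probability at most $N_1^2/U$. Up to this error in total variation, the samples are i.i.d. given $\sigma$, with $Y\sim\mathsf P_{\sigma_b}$. We may clip predictions to $[-1,1]$, so the effect of this error on the risk vanishes as $U\to\infty$.

In the i.i.d. model, changing one bit of $\sigma$ gives two laws with Hellinger affinity $(1-H^2/q)^{N_1}\ge7/8$. Their total variation distance is below $1/2$. Every number $h$ satisfies $(h-t_0)^2+(h-t_1)^2\ge\theta^2/2$. The expected squared error, conditional on each value of $b$, is therefore at least $\theta^2/8$. ∎

Taking point masses, $t_0=0$ and $\theta^2=\min(1,\nu)/16$ gives $R^*\ge\min(1,\nu)/128$. This proves the term $\nu$. It also proves both lower bounds when $\kappa>1$, so from now on $\kappa\le1$.

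Let $\mathcal L_s$ be the density of $\mathsf P_s$ with respect to uniform outcomes. It is the $\pi_s$-average of $\prod_{a,i}(1+y_aY_{aa,i})$. Let $\Delta_\alpha$ be the difference between the moments $\mathbb E\,y^\alpha$ under $\pi_0$ and $\pi_1$. Parseval's identity gives

$$\|\mathcal L_0-\mathcal L_1\|_2^2=\sum_\alpha\Delta_\alpha^2\prod_a\binom{N_s}{\alpha_a}\le\sum_\alpha\frac{\Delta_\alpha^2N_s^{|\alpha|}}{\alpha!}.\tag{B1}$$

### 2. Outer levels

Let $\Phi(y)$ list the monomials of degrees $1,\dots,D-1$. Two nonempty convex sets in a Euclidean space with disjoint relative interiors are separated by a hyperplane [15]. For the convex hulls of $\Phi(\mathcal Z_0)$ and $\Phi(\mathcal Z_1)$, such a hyperplane would contradict Lemma 1. Their relative interiors therefore share a point.

A relative interior point of the first hull can be written as a finite convex combination that gives positive weight to $\Phi(0)$. We obtain distributions on $\mathcal Z_0$ and $\mathcal Z_1$ with equal moments of all degrees below $D$. The first has an atom of mass $\eta>0$ at the origin. Both are supported in $[-r,r]^m$, where $\eta$ and $r\ge1$ depend only on $m$ and $j$.

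Dilate both distributions by $\theta$ to get $\pi_0$ and $\pi_1$, where $mr^2N_s\theta^2\le1$. The atom gives $\mathcal L_0\ge\eta$. By Eq. (B1),

$$H^2\le\frac{\|\mathcal L_0-\mathcal L_1\|_2^2}{2\eta}\le\frac2\eta\sum_{k\ge D}\frac{(mr^2N_s\theta^2)^k}{k!}\le C(N_s\theta^2)^D.$$

Lemma B.1 applies with $N_s\theta^2=c\,\kappa^{1/(D+1)}$ for a small enough $c$. This proves the lower bound in (a).

### 3. Interior levels

Let $\Gamma=256$ and $d\ge1$, and set $\theta=\Gamma^{-d}/(4\sqrt{N_s})$. Fix $j-1$ coordinates at $-\theta/2$ and $m-j-1$ coordinates at $\theta/2$. The two free coordinates will have absolute value at least $\theta/2$. Since $3\le j\le m-2$, the $j$th smallest coordinate is $\theta/2$ if both are positive, and $-\theta/2$ otherwise.

For each $\alpha\in\{0,\dots,d\}^2$, choose signs $s(\alpha)\ne(1,1)$ with $s(\alpha)^\alpha=1$. One may take $(-1,1)$ if $\alpha_1$ is even, $(1,-1)$ if only $\alpha_2$ is even, and $(-1,-1)$ otherwise. We use the discrete log-normal weights $g_\alpha=\Gamma^{-\|\alpha\|_2^2/2}$, familiar from indeterminate moment problems. Define two measures on the free coordinates:

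- $\pi_0$ has mass $g_\alpha$ at $\frac\theta2\big(s_1(\alpha)\Gamma^{\alpha_1},\,s_2(\alpha)\Gamma^{\alpha_2}\big)$.
- $\pi_1$ has mass $g_\alpha v_\alpha$ at $\frac\theta2\big(\Gamma^{\alpha_1},\Gamma^{\alpha_2}\big)$, with $v$ to be chosen.

Their moments of every order $\beta\in\{0,\dots,d\}^2$ agree exactly when $\mathsf Kv=\mathsf K'\mathbf 1$, where

$$\mathsf K_{\beta\alpha}=\Gamma^{-\|\alpha-\beta\|_2^2/2},\qquad\mathsf K'_{\beta\alpha}=s(\alpha)^\beta\,\mathsf K_{\beta\alpha}.$$

Both matrices have unit diagonal. Their absolute off-diagonal row sums are at most $(1+2\sum_{i\ge1}16^{-i^2})^2-1<0.27$. So a solution exists, and $\|v-\mathbf 1\|_\infty\le0.54/0.73<1$. Both measures are thus positive. They have the same total mass, which is at least $1$, and we normalize them.

The fixed coordinates do not affect $H$, so we apply Eq. (B1) to the free ones. If $d\ge N_s$, it gives $H=0$. For general $d$ and $\beta_1>d$, either measure satisfies

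$$N_s^{|\beta|/2}\,\mathbb E|y^\beta|\le2\sum_\alpha g_\alpha\Gamma^{(\alpha_1-d)d}=2\Gamma^{-d^2/2}\sum_\alpha\Gamma^{-((\alpha_1-d)^2+\alpha_2^2)/2}\le3\cdot16^{-d^2}.$$

The same bound holds for $\beta_2>d$. Since $H^2$ is at most the total variation distance,

$$H^2\le\tfrac12\|\mathcal L_0-\mathcal L_1\|_2\le9\cdot16^{-d^2}.$$

Choose $d=\min\{N_s,\,1+\lceil\sqrt{\ln(1/\kappa)}\rceil\}\le\zeta+2$. Then $H^2\le\kappa$ and $16\theta^2\le1/N_s$. Lemma B.1 gives $R^*\ge\Gamma^{-2d}/(128N_s)$, which proves the lower bound in (b). ∎

## Appendix C: Proof of the upper bounds in Theorem 1

Replacing $M$ by $-M$ and $u(s)$ by $-u(-s)$ if necessary, we assume $j\le(m+1)/2$. Let $n=\lfloor N_s/2\rfloor\ge4$. In this appendix we multiply all outcomes, matrices, energies and hypotheses by $\sqrt n$, and keep their names. The link becomes $L'$-Lipschitz with $L'=\sqrt nL$, and $L'^2B^2/N_1\le\kappa$.

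Split the shots into two batches of size $n$. The first gives an empirical matrix $\hat M$ with ordered spectrum $\hat\lambda$. Put $\Xi=\|\hat M-M\|_F$. The inequalities of Weyl and Hoeffding, and a variance computation, give

$$\|\hat\lambda-\lambda\|_\infty\le\Xi,\qquad\mathbb E\,\mathrm e^{s\Xi}\le C\mathrm e^{Cs^2},\qquad\mathbb E\,\Xi^2\le m^2.\tag{C1}$$

### 1. Estimating polynomials of the spectrum

**Lemma C.1.** *Let $Q$ be a complex polynomial of degree at most $n$ in each entry $M_{ab}$, $a\le b$. The second batch gives an unbiased estimator $\hat Q$, linear in $Q$, with*

$$\mathbb E|\hat Q|^2\le\mathbb E|Q(M+G)|^2.$$

*Here $G$ is symmetric, and its entries for $a\le b$ are independent circular complex Gaussians with $\mathbb E|G_{ab}|^2=\mathrm e$.*

*Proof.* For an entry with mean $\mu$ and outcomes $Y_1,\dots,Y_n$, replace $\mu^r$ by $e_r(Y)/\binom nr$. By the binomial theorem, this replaces $(\mu-b)^r$ by $e_r(Y-b)/\binom nr$ for every $b$. At the true mean $b$, these variables are orthogonal for different $r$. Their second moments are at most $n^r/\binom nr\le\mathrm e^rr!$. The powers $G_{ab}^r$ are orthogonal with second moments exactly $\mathrm e^rr!$. Expanding $Q$ around the true matrix and using independence across entries proves the bound. ∎

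Next we normalize these estimators, so that distant eigenvalues do not inflate the variance. Let $P(y;\delta)$ be a real polynomial that is symmetric in $y$. Then $P(\lambda-t;\delta)$ is a polynomial in the entries of $M$. Assume it has degree at most $n$ in each entry, and let $\hat P(t,\delta)$ be its estimator.

We call a positive function $\Omega$ a *$\beta$-envelope* of $P$, where $\beta\ge1$, if $\ln\Omega$ is $\beta$-Lipschitz for $\|\cdot\|_\infty$ and

$$|P(y+z;\delta)|\le\Omega(y)\,\mathrm e^{\beta(1+\|z\|_\infty)}$$

for all real $y$, complex $z$ and complex $|\delta|\le32m$.

**Lemma C.2.** *Let $S(t,\delta)=\hat P(t,\delta)/\Omega(\hat\lambda-t)$ and $f=\lambda_j$.*

*(a) With $y=\lambda-t$, we have $\mathbb ES(t,\delta)=W\,P(y;\delta)/\Omega(y)$ for some $W\in[\mathrm e^{-C\beta^2},\mathrm e^{C\beta^2}]$.*

*(b) There is a random variable $\Lambda$ with $\mathbb E\Lambda^2\le\mathrm e^{C\beta^2}$ such that, on $[0,16m]$, the maps $\delta\mapsto S(f,\delta)$ and $\delta\mapsto S(f-\delta,\delta)$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.*

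*Proof.* The batches are independent, so (a) holds with $W=\mathbb E[\Omega(y)/\Omega(\hat\lambda-t)]$. This lies between $\mathbb E\,\mathrm e^{-\beta\Xi}$ and $\mathbb E\,\mathrm e^{\beta\Xi}$, and Eq. (C1) applies.

For (b), let $t=f$ or $t=f-\delta$. Then $U(\delta)=\hat P(t,\delta)$ is a random polynomial in $\delta$. By the Bauer–Fike theorem, the spectrum of $M+sG$ for $0\le s\le1$ lies in the discs of radius $\|G\|$ around the $\lambda_a$. By continuity in $s$, the eigenvalues of $M+G$ can be matched with those of $M$ to within $2m\|G\|$. Lemma C.1 now gives, for complex $|\delta|=32m$,

$$\mathbb E|U(\delta)|^2\le\Omega(\lambda-f)^2\,\mathbb E\,\mathrm e^{2\beta(1+32m+2m\|G\|)}\le\Omega(\lambda-f)^2\,\mathrm e^{C\beta^2}.$$

By Cauchy's integral formula, the same bound, with a larger $C$, holds for $\mathbb E\sup_{[0,16m]}(|U|^2+|U'|^2)$.

The other factor, $1/\Omega(\hat\lambda-t)$, is independent of $U$. Its size and its Lipschitz constant are at most $\beta\,\mathrm e^{\beta(\Xi+16m)}/\Omega(\lambda-f)$. The product rule and Eq. (C1) finish the proof. ∎

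### 2. Tests between nearby energies

Let $0<\delta\le16m$. We construct a statistic $T(t,\delta)$ whose mean is negative if $\lambda_j=t$ and positive if $\lambda_j=t+\delta$. Write $y=\lambda-t$, so the two cases are $y_j=0$ and $y_j=\delta$.

For outer levels, put

$$\omega=\prod_a(1+|y_a|),\qquad V(y;\delta)=\frac{e_m(y)^2-e_m(y-\delta)^2}{\delta}.$$

Each $e_r(y)$ is a sum of principal minors, so it has degree at most $2$ in each matrix entry. The polynomial $V$ has degree at most $4$ in each entry. With $\beta=C$, the function $\omega$ is an envelope for the combinations of the $e_r$ used below, and $\omega^2$ is an envelope for $V$. Lemma C.2 thus supplies statistics with the following means, where $W_1,W_2\in[c,C]$.

**Case $j=1$.** Use the mean $W_1e_m/\omega$. It vanishes if $y_1=0$. If $y_1=\delta$, it equals $W_1\prod_ay_a/(1+y_a)\ge c\delta^m$.

**Case $j=2$, $m\ge4$.** For a large constant $C_0$, use the mean

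$$C_0W_2\frac V{\omega^2}+W_1\frac{\delta^me_{m-1}}\omega.$$

If $y_2=0$, then $V\le0$ and $e_{m-1}=y_1y_3\cdots y_m\le0$. If $y_2=\delta$, put

$$p=\frac{y_2\cdots y_m}{\delta^{m-1}\omega},\qquad s=\frac{|y_1|\,p}\delta.$$

Then $V/\omega^2=\delta^{2m-1}s^2$. Since $e_{m-1}=y_2\cdots y_m\,(1+y_1\sum_{a\ge2}1/y_a)$, we also have $e_{m-1}/\omega\ge\delta^{m-1}(p-ms)$. Moreover,

$$p+\delta s=\prod_{a\ge2}\frac{y_a}{\delta(1+y_a)}\ge(1+16m)^{1-m}.$$

The mean is therefore at least $\delta^{2m-1}(cC_0s^2-Cs+c)$. For large $C_0$ this is at least $c\delta^{2m-1}$.

**Case $j=2$, $m=3$.** Use the mean $W_1(\delta e_2-2e_3)/\omega+W_2V/\omega^2$. Both terms are at most $0$ if $y_2=0$. If $y_2=\delta$, the mean is

$$W_1\frac{\delta^3+\delta(\delta-y_1)(y_3-\delta)}\omega+W_2\frac{\delta y_1^2y_3^2}{\omega^2},$$

and every summand is nonnegative. There are three possibilities.

- If $\max(|y_1|,y_3)\le32m$, the first term is at least $c\delta^3$.
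- If this maximum exceeds $32m$ and $|y_1|\ge\delta/2$, the second term is at least $c\delta^3$.
- Otherwise $|y_1|<\delta/2$ and $y_3>32m$, and the first term is at least $c\delta^2$, hence at least $c\delta^3$.

In each of the three cases, we multiply the statistic by a constant and subtract $\delta^D$. The resulting $T$ has mean at most $-\delta^D$ if $y_j=0$, and at least $\delta^D$ if $y_j=\delta$.

**Interior levels.** We use the construction of Ref. [12]. Let $\ell$ be an integer with $1\le\ell\le c_1N_s$, and let $J=\lceil\log_2(2\sqrt n+8m)\rceil$. Define

$$A(z)=\prod_{i=-\ell}^J(1+2^{-i}z)^{2m},\qquad P(y;\delta)=\sum_{s\in\{\pm1\}^m}\epsilon(s)\prod_aA(s_av_a),\qquad v=y-\delta/2.$$

Here $\epsilon(s)=-1$ if $s$ has at least $j$ minus signs, and $\epsilon(s)=1$ otherwise. The total degree is at most $2m^2(\ell+J+1)$. This is at most $n$ when $c_1$ is small enough, because $N_s\ge1/c_1$.

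If $2^{-\ell}\le z\le2^J$, then $A(-z)\le9^{-m}A(z)$. Indeed, every ratio $|1-2^{-i}z|/(1+2^{-i}z)$ is at most $1$, and one of them is at most $1/3$.

Suppose that $\delta\ge2^{1-\ell}$ and $y_j\in\{0,\delta\}$. Then $\|v\|_\infty\le2^J$. Draw independent signs $s_a$ with probabilities proportional to $A(s_av_a)$. If $y_j=\delta$, then $s_j=\dots=s_m=1$ with probability at least $1-m9^{-m}\ge3/4$. If $y_j=0$, the same bound holds for the event $s_1=\dots=s_j=-1$. So $P$ has the required sign, and

$$|P(y;\delta)|\ge\tfrac12\prod_aA(|v_a|).$$

For $z\ge1$ we have $(\ln A)'(z)\le2m(\ell+2)$. Hence $\Omega(y)=\prod_aA(1+|y_a|)$ is an envelope with $\beta=C\ell$. Also $A(1+z)\le A(1)A(z)$ for $z\ge0$, and $A(1)\le\mathrm e^{C\ell^2}$. It follows that $|P(y;\delta)|\ge\mathrm e^{-C\ell^2}\Omega(y)$.

Let $T$ be the statistic of Lemma C.2 multiplied by a large enough factor $\mathrm e^{C\ell^2}$. Its mean is then at most $-1$ if $y_j=0$, and at least $1$ if $y_j=\delta$.

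### 3. The comparison score

**Lemma C.3.** *There is a score $\psi(Y;t,t')=-\psi(Y;t',t)$, continuous in $(t,t')$, with the following properties for every $M$ and $f=\lambda_j(M)$. First, $\mathbb E\,\psi(Y;f,t)\ge g(|t-f|)$ for all $t$. Second, $t\mapsto\psi(Y;f,t)$ has a Lipschitz constant $\Lambda$ with $\mathbb E\Lambda^2\le K^2$. One may take:*

- *for outer levels, $g(s)=s\min(1,s^D)$ and $K=C$;*
- *for interior levels and any integer $0\le\ell\le c_1N_s$, $g(s)=s\,\mathbf 1[s\ge8m2^{-\ell}]$ and $K=C\mathrm e^{C\ell^2}$.*

*Proof.* Let $F(t,\delta)$ be the number $2\hat\lambda_j-2t-\delta$, clipped to absolute value at most $(\delta-4m)_+$. It is 1-Lipschitz in each of the endpoints $t$ and $t+\delta$.

By Eq. (C1), $\Xi\le2m$ with probability at least $3/4$. On this event, $F=(\delta-4m)_+$ if $f=t+\delta$, and $F=-(\delta-4m)_+$ if $f=t$. So the mean of $F$ has the required sign and has size at least $(\delta-4m)_+/2$.

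Let $\chi(\delta)=\min\{\delta-\delta_0,\,16m-\delta\}_+$, with $\delta_0=0$ for outer levels and $\delta_0=2^{1-\ell}$ for interior levels. For $\delta\ge0$ set

$$\psi(Y;t+\delta,t)=-\psi(Y;t,t+\delta)=4\big[F(t,\delta)+\chi(\delta)T(t,\delta)\big],$$

omitting the second term if $\ell=0$.

When the first argument is $f$, both terms have nonnegative mean. The first gives the bound $g(\delta)$ for $\delta\ge8m$. The second gives it for $\delta<8m$, since there $\chi(\delta)\ge\delta/2$ wherever $g(\delta)>0$. The Lipschitz bound follows from Lemma C.2(b), because $\chi$ is 1-Lipschitz and vanishes outside $(0,16m)$. ∎

### 4. Analysis of Algorithm 1

**Step 1.** Let $\mathcal S(h,h')=N_1^{-1}\sum_i\psi(Y_i;h(x_i),h'(x_i))$. The maximizer $\tilde h$ exists because the weight ball is compact. Put

$$\eta=\sup_{h\in\mathcal H}\big[\mathbb E\,\mathcal S(f,h)-\mathcal S(f,h)\big].$$

By Lemma C.3, $\min_h\mathcal S(f,h)\ge-\eta$. The choice of $\tilde h$ gives $\mathcal S(\tilde h,f)\ge-\eta$, so $\mathcal S(f,\tilde h)\le\eta$ by antisymmetry. With $\Delta=|\tilde h-f|$, it follows that $\mathbb E_x\,g(\Delta)\le2\eta$.

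We use the contraction inequality in the following form [16]. If $\varphi_i$ is $\Lambda_i$-Lipschitz and the $\sigma_i$ are independent uniform signs, then over any bounded set of vectors $v$,

$$\mathbb E\sup_v\sum_i\sigma_i\varphi_i(v_i)\le\mathbb E\sup_v\sum_i\sigma_i\Lambda_iv_i.$$

Symmetrization, followed by this inequality conditionally on the data, gives

$$\mathbb E\,\mathbb E_x\,g(\Delta)\le\frac{4L'B}{N_1}\,\mathbb E\Big\|\sum_i\sigma_i\Lambda_i\phi(x_i)\Big\|_2\le4K\sqrt\kappa.\tag{C2}$$

**Step 2.** By Eq. (C1), we can choose $\tau=C\sqrt{\ln(2N_1)}\ge1$ with $\Pr(\Xi>\tau)\le1/N_1$. Start from $w_1=0$ and write $h_i=u(\langle w_i,\phi\rangle)$. Let $r_i$ be the residual $\hat\lambda_j-h_i(x_i)$ of sample $i$, soft-thresholded at $\tau$. Let $w_{i+1}$ be the projection of $w_i+r_i\phi(x_i)/L'$ onto the ball of radius $B$.

Let $w$ be a weight vector for $f$. Put $d_i=f(x_i)-h_i(x_i)$ and $z_i=L'\langle w-w_i,\phi(x_i)\rangle$. Then

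$$L'^2\big(\|w_i-w\|_2^2-\|w_{i+1}-w\|_2^2\big)\ge2r_iz_i-r_i^2.$$

If $\Xi\le\tau$ for this sample, then $(|d_i|-2\tau)_+\le|r_i|\le|d_i|\le|z_i|$. In that case a nonzero $r_i$ has the same sign as $d_i$ and $z_i$, so the right side is at least $(|d_i|-2\tau)_+^2$. Otherwise the same bound holds up to an error $CL'^2B^2$, since $|r_i|$, $|d_i|$ and $|z_i|$ are always at most $CL'B$.

Sum over $i$, take expectations, and use that $h_i$ is independent of $x_i$. By convexity, the average $h_0$ of the $h_i$ satisfies

$$\mathbb E\,\mathbb E_x\,(|h_0-f|-2\tau)_+^2\le C\kappa.\tag{C3}$$

**Step 3.** The output $\hat h(x)$ is the projection of $\tilde h(x)$ onto $[h_0(x)-2\tau,\,h_0(x)+2\tau]$. Comparing it with the projection of $f(x)$ gives

$$|\hat h-f|\le\min(\Delta,4\tau)+(|h_0-f|-2\tau)_+.$$

By Eq. (C3), the risk in the original units obeys

$$n\,\mathbb ER(\hat h)\le2\,\mathbb E\,\mathbb E_x\min(\Delta,4\tau)^2+C\kappa.\tag{C4}$$

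For an outer level, $\min(\Delta,4\tau)^2\le g(\Delta)^{2/(D+1)}+4\tau g(\Delta)$. Jensen's inequality and Eq. (C2) bound the right side of Eq. (C4) by

$$C\big(\kappa^{1/(D+1)}+\tau\sqrt\kappa+\kappa\big).$$

If $\kappa>1$, then $\tau\sqrt\kappa\le\tau^4\kappa$. If $\kappa\le1$, the weighted arithmetic–geometric mean inequality gives $\tau\sqrt\kappa\le\kappa^{1/3}+\tau^4\kappa$, and $\kappa^{1/3}\le\kappa^{1/(D+1)}$ because $D\ge2$. Dividing by $n\ge N_s/3$ proves the upper bound in (a).

For an interior level, $\min(\Delta,4\tau)^2\le C4^{-\ell}+4\tau g(\Delta)$. Take $\ell=\lfloor c_2\zeta\rfloor$, with $c_2\le c_1$ so small that $K\le C\max(1,\kappa^{-1/8})$. If $\kappa>1$, then $\tau K\sqrt\kappa\le C\tau^4\kappa$. If $\kappa\le1$, then

$$\tau K\sqrt\kappa\le C\tau\kappa^{3/8}\le C(\kappa^{1/6}+\tau^4\kappa)\le C(\mathrm e^{-\zeta}+\tau^4\kappa).$$

The right side of Eq. (C4) is thus at most $C(\mathrm e^{-c\zeta}+\tau^4\kappa)$. Dividing by $n$ proves the upper bound in (b). ∎
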